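\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Bin}{\operatorname{Binomial}}
\newcommand{\Star}{S^{\mathrm{tar}}}
\newcommand{\Snet}{S^{\mathrm{net}}}

\title{Static Coalitions in Aggregate Disambiguation Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An adversary who acquires a fraction $\alpha$ of an evaluator population must use the same evaluators on every task. The contamination certificate of Lago, Castellana, and Nem\v{s}e instead allows a different corrupted set for each task, and it can report zero coverage when almost every task is safe against any single coalition. We determine how far that certificate can be improved and how much data the improvement needs. We give a finite-sample lower confidence bound on coverage under the worst static coalition. It assumes independent i.i.d.\ samples of tasks and evaluators and permits arbitrary dependence among one evaluator's votes. We then prove that its sample sizes are optimal up to universal constants when $\alpha\le1/8$ and the required honest support $\theta$ lies in $(1/2,3/4]$. For coverage error $\varepsilon\le1/8$, failure probability $\eta\le1/4$, and margin slack $\Delta<\Delta_0=\alpha(1-\theta-\alpha)$, the necessary and sufficient numbers of tasks and evaluators are
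\[
A\asymp\frac1{\varepsilon^2}\left(\frac{\alpha^2\log(1/\alpha)}{\Delta^2}+\log\frac1\eta\right),
\qquad
M\asymp\frac1{\Delta^2}\log\frac1{\varepsilon\eta}.
\]
The value $\Delta_0$ is the margin that a task-by-task analysis gives up. Immediately above it, the first term of $A$ disappears. The task lower bound holds even if every evaluator's vote on every possible task is known. For sufficiently small $\Delta/\Delta_0$, a second example has coverage at least $99\%$, yet a valid certificate is unlikely to report more than $1\%$ before it has seen on the order of $\alpha^2\log(1/\alpha)/\Delta^2$ tasks. The results concern sample size; we do not give an efficient algorithm.
\end{abstract}

\section{Introduction}\label{sec:introduction}

A network of evaluators decides many tasks while its membership stays fixed. For each task it samples a panel and takes a majority vote. An adversary may buy some of the evaluators, and may study their voting habits before choosing which ones. The purchase then has to serve for the whole workload. The operator needs to know what fraction of future tasks will still be decided reproducibly under the worst such purchase.

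Lago, Castellana, and Nem\v{s}e~\cite{ads} call these mechanisms \emph{aggregate disambiguation systems} (ADSs) and analyze two adversaries. Their fixed-share adversary owns identities that were not selected for their votes. Their targeted adversary removes supporters of the honest decision separately on each task, and they certify coverage against it from a finite vote matrix. An adversary who chooses one coalition lies between the two. Its power depends on whether the same evaluators support many decisions, which the acceptance rates of the individual tasks do not reveal.

This paper asks how much of the gap between the two models can be recovered by a valid certificate. The true coverage against one coalition can be approached as closely as desired. The number of tasks needed, however, grows as the inverse square of the margin slack. Under targeted contamination the number of tasks does not depend on that slack at all. Our main result shows that no certificate avoids this additional cost.

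\subsection{Relation to prior work}

To our knowledge, earlier work has not determined the cost of certifying coverage against one coalition when both tasks and evaluators are sampled. Several literatures supply parts of the question or of the proofs.

\paragraph{Panel certificates.}
The sampling design and the two benchmark adversaries come from~\cite{ads}. So does the validity argument that combines Tonelli's theorem, Markov's inequality, and binomial inversion~\cite{cp}. We apply it after deleting the least favorable rows. That paper makes no minimax claim. Khosravi and Huo~\cite{kh} certify leaderboard claims against a budget of forged or altered records, which is a different corruption model.

\paragraph{Collective robustness and lobbying.}
The observation that one perturbation must attack all predictions together underlies collective robustness certificates for graph networks~\cite{schuchardt} and for bagging~\cite{chen}. Buying voters to change several referenda is the lobbying problem of Christian et al.~\cite{lobby}. These works optimize over a given finite instance. Our statistic is an optimization of the same kind, and our question is what its value implies about the two populations.

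\paragraph{Margins and sampled optimization.}
A coalition acts linearly on each task's support. Our task upper bound is therefore a margin argument~\cite{sflb,kp} with an entropy bound on Rademacher complexity~\cite{kst}. Our row argument follows the empirical approximation of zonoids~\cite{blm,talagrand} and plays the role of the sampling theorems for dense constraint problems~\cite{afkk}.

\paragraph{Estimating an optimum without learning it.}
Lower bounds for learning voting classifiers~\cite{gronlund} do not settle our problem, because a certificate need not identify the coalition. The value of an optimum can be much cheaper to estimate than the optimizer~\cite{kv}, and general testing lower bounds based on support size lose a logarithm~\cite{bfh}. We show that neither saving is available here. The main construction uses the correlation between parity and majority, familiar from hardness results for halfspaces~\cite{daniely}. The second resembles an undetectable high-dimensional mixture~\cite{banks}. Both are analyzed by the second-moment method~\cite{ingster}.

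\subsection{Contributions and organization}

The paper provides:
\begin{enumerate}
\item a row-deletion certificate that is valid against every static coalition at every sample size, with explicit sample sizes at which it is accurate;
\item lower bounds on tasks and rows that match these sizes in all four of $\alpha,\Delta,\varepsilon,\eta$, in the range~\eqref{eq:range} with $\Delta<\Delta_0$, and a jump in task complexity at $\Delta_0$; and
\item for small $\Delta/\Delta_0$ in the same range, a system with nearly full coverage on which a certificate with too few tasks can barely improve on the targeted value of zero.
\end{enumerate}

Section~\ref{sec:methodology} defines the estimand and the certificate. Section~\ref{sec:results} states the lower bounds, and Section~\ref{sec:discussion} discusses their scope. All proofs are in the appendices.

\section{Methodology}\label{sec:methodology}

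\subsection{System and estimand}

A \emph{system} consists of an evaluator law $\nu$ on $\mathcal Z$, a task law $\pi$ on $\mathcal U$, and a measurable vote $Y:\mathcal Z\times\mathcal U\to\{0,1\}$. Both spaces are standard Borel. A task includes its frozen candidate solution. The population decision, the indicator of agreement with it, and its support are
\[
D(u)=\ind\Bigl[\int Y(z,u)\,d\nu(z)\ge\tfrac12\Bigr],\qquad
X(z,u)=\ind[Y(z,u)=D(u)],\qquad
p(u)=\int X(z,u)\,d\nu(z).
\]

A \emph{static coalition} is a measurable $w:\mathcal Z\to[0,1]$ of mass $\int w\,d\nu\le\alpha$. The value $w(z)$ is the corrupted share of evaluators of type $z$. Corrupted evaluators vote against $D(u)$, so the remaining support is
\[
f_w(u)=\int(1-w(z))X(z,u)\,d\nu(z).
\]
A fresh panel of odd size $K$ contains $\Bin(K,f_w(u))$ supporters. For $\delta\in(0,1/2)$, its majority errs with probability at most $\delta$ exactly when $f_w(u)\ge\theta$, for a number $\theta\in(1/2,1)$ determined by $(K,\delta)$. In the notation of~\cite{ads}, $\theta=1/2+r_{K,\delta}$. Throughout, $0<\alpha<1-\theta$. The estimand is the \emph{static coverage}
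\[
S(\theta)=\inf_w\ \pi\{u:f_w(u)\ge\theta\}.
\]
Enlarging $w$ lowers $f_w$, so the infimum may be restricted to mass exactly $\alpha$.

\subsection{Three adversarial regimes}

Table~\ref{tab:regimes} compares static coverage with the two profiles of~\cite{ads}.

\begin{table}[htbp]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Adversary & Corrupted evaluators & Coverage\\
\midrule
Targeted & Chosen separately for each task & $\Star(\theta)=\pi\{p-\alpha\ge\theta\}$\\
Static & Chosen once, with knowledge of the system & $S(\theta)$\\
Fixed share & Chosen without regard to votes & $\Snet(\theta)=\pi\{(1-\alpha)p\ge\theta\}$\\
\bottomrule
\end{tabular}
\caption{Three ways to spend the same corruption budget before a panel is drawn.}
\label{tab:regimes}
\end{table}

The gap between the outer regimes, measured in remaining support, is
\[
\Delta_0=\alpha(1-\theta-\alpha)=(1-\alpha)(\theta+\alpha)-\theta.
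\]

\begin{proposition}[Room for improvement]\label{prop:room}
Every system satisfies $\Star(\theta)\le S(\theta)\le\Snet(\theta)$ and
\begin{equation}\label{eq:shift}
S(\theta+\Delta)\le\Star(\theta+\Delta-\Delta_0)\qquad\text{for }\Delta\ge\Delta_0.
\end{equation}
For each $p\in(\theta/(1-\alpha),\theta+\alpha)$ and $\beta>0$, there are two systems in which every task has support $p$, one with $S(\theta)=0$ and one with $S(\theta)\ge1-\beta$.
\end{proposition}

In both systems $\Star(\theta)=0$ and $\Snet(\theta)=1$. Thus the fixed-share profile can be entirely unsafe against a static coalition, and the targeted profile can miss almost all of the true coverage.

\subsection{Validity and tightness}

As in~\cite{ads}, draw $Z_1,\dots,Z_M$ i.i.d.\ from $\nu$ and, independently, $u_1,\dots,u_A$ i.i.d.\ from $\pi$. A \emph{certificate} $\widehat S$ is a possibly randomized function of the matrix $Y_{ia}=Y(Z_i,u_a)$.

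\begin{definition}\label{def:tight}
Fix $\eta,\varepsilon\in(0,1)$ and $\Delta>0$. A certificate is \emph{valid} if $\Prob(\widehat S>S(\theta))\le\eta$ for every system. It is \emph{$(\Delta,\varepsilon)$-tight} if, for every system,
\[
\Prob\bigl(\widehat S<S(\theta+\Delta)-\varepsilon\bigr)\le\eta.
\]
\end{definition}

The slack $\Delta$ excuses tasks very near the boundary, which finitely many votes cannot resolve. By~\eqref{eq:shift}, estimating the targeted profile is enough for any slack greater than $\Delta_0$. A smaller slack asks for a real improvement. Its cost will be governed by
\[
d=\frac{\alpha^2\log(1/\alpha)}{\Delta^2}.
\]

\subsection{Finite-matrix certificate}

Fix a mass allowance $\xi\in(0,1)$. Let the deletion budget $b$ and the quota $Q$ be the least integers with
\[
\Prob(\Bin(M,\alpha)>b)\le\eta/3,\qquad
\Prob(\Bin(M,\theta)\ge Q)\le\eta\xi/6.
\]
Column $a$ \emph{survives} a set $B$ of rows if, outside $B$, it contains at least $Q$ ones or at least $Q$ zeros. Define
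\begin{equation}\label{eq:certificate}
J=\min_{|B|\le b}\#\{a:a\text{ survives }B\},\qquad
\underline S=\max\{0,\ \ell_A(J;\eta/3)-\xi\}.
\end{equation}
Here $\ell_A(j;\eta')$ is the lower Clopper--Pearson limit for $j$ successes in $A$ trials at failure level $\eta'$. The same rows are deleted from every column.

\begin{theorem}[Row-deletion certificate]\label{thm:upper}
The certificate $\underline S$ is valid for all $M,A,\xi$. Take $\xi=\varepsilon/4$ and put $q=\log(24/(\varepsilon\eta))$. Then $\underline S$ is $(\Delta,\varepsilon)$-tight under either of the following conditions:
\begin{enumerate}
\item[(a)] $M\ge1764\,q/\Delta^2$ and $A\ge\max\{72d,\ 18\log(3/\eta)\}/\varepsilon^2$;
\item[(b)] $\Delta>\Delta_0$, $M\ge441\,q/(\Delta-\Delta_0)^2$, and $A\ge18\log(3/\eta)/\varepsilon^2$.
\end{enumerate}
\end{theorem}

Validity needs no union bound over coalitions. A nearly worst coalition is fixed before sampling, and with high probability its sampled members form one of the sets $B$. Tightness needs the converse: no deletion can do much more damage in the matrix than a coalition can do in the population. Appendix~\ref{app:upper} proves both directions. Dividing $\eta$ by the size of a predeclared grid makes validity simultaneous over that grid of values of $(K,\delta,\alpha)$.

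\section{Lower-Bound Results}\label{sec:results}

In this section we assume
\begin{equation}\label{eq:range}
\tfrac12<\theta\le\tfrac34,\qquad 0<\alpha\le\tfrac18,\qquad
0<\Delta\le\tfrac1{16},\qquad 0<\varepsilon\le\tfrac18,\qquad 0<\eta\le\tfrac14.
\end{equation}
Then $\alpha/8\le\Delta_0<1/16$. The letter $c$ denotes a positive universal constant, and $\asymp$ hides only universal constants.

\subsection{Optimal numbers of tasks and evaluators}

\begin{theorem}[Task lower bound]\label{thm:lower}
Assume~\eqref{eq:range} and $\Delta<\Delta_0$. For every $M$, a valid and $(\Delta,\varepsilon)$-tight certificate requires
\[
A\ \ge\ c\,\frac{\alpha^2\log(1/\alpha)}{\Delta^2\varepsilon^2}.
\]
This remains true if the certificate is given $\nu$, the complete function $Y$, and the sampled tasks, so that only $\pi$ is unknown.
\end{theorem}

The proof compares a symmetric workload, on which no coalition damages much more than half of the tasks, with workloads tilted slightly toward a hidden coalition. The coalition is described by about $d$ bits. Each task reveals only a noisy parity of three of them.

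Let $A^*$ be the least $A$ for which a valid and $(\Delta,\varepsilon)$-tight certificate exists for some $M$. Define $M^*$ in the same way with the roles exchanged.

\begin{corollary}[Sample complexity]\label{cor:complexity}
Under~\eqref{eq:range},
\[
M^*\asymp\frac{\log(1/(\varepsilon\eta))}{\Delta^2},
\qquad
A^*\asymp
\begin{cases}
\bigl(d+\log(1/\eta)\bigr)/\varepsilon^2,&\Delta<\Delta_0,\\[2pt]
\log(1/\eta)/\varepsilon^2,&\Delta>\Delta_0.
\end{cases}
\]
For $\Delta<\Delta_0$, the certificate~\eqref{eq:certificate} attains both orders at once.
\end{corollary}

Just below $\Delta_0$ we have $d\asymp\log(1/\alpha)$. Hence even the smallest uniform improvement on the targeted margin multiplies the task requirement by a factor of order $1+\log(1/\alpha)/\log(1/\eta)$. For fixed $\eta$, this factor is unbounded as $\alpha\to0$.

\subsection{A safe workload that cannot be certified}

Theorem~\ref{thm:lower} concerns small errors in coverage. When the slack is small, an order of $d$ tasks can be needed even to tell nearly full coverage from nearly none.

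\begin{theorem}[Uncertifiable coverage]\label{thm:nothing}
Assume~\eqref{eq:range}, $\beta\in(0,1/2)$, and $\Delta\le\beta\Delta_0/28$. There is a system with
\[
\Star(\theta)=0\qquad\text{and}\qquad S(\theta+\Delta)\ge1-\beta
\]
on which every valid certificate with $A\le c\beta^8d$ and any $M$ satisfies $\Prob(\widehat S>\beta)\le\eta+1/10$. This too holds when only $\pi$ is unknown.
\end{theorem}

\section{Discussion}\label{sec:discussion}

A task with support $p>\theta$ tolerates a targeted budget of $p-\theta$ and a fixed share of $(p-\theta)/p$. Restricting the adversary to one coalition can therefore almost double the tolerable budget when $p$ is near one half, and can do no more. The row-deletion certificate recovers whatever part of this gain the system has. Reducing the slack to a fraction $\varphi<1$ of $\Delta_0$ costs on the order of $\log(1/\alpha)/(\varphi\varepsilon)^2$ tasks at fixed confidence.

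This affects the design of a calibration study. Under targeted contamination, rows resolve margins and columns resolve coverage. Under static corruption, columns must also resolve margins, and no number of additional evaluators can replace them.

The results have several limits. The lower bounds are worst-case statements, and particular workloads may be cheaper. The constants and the power of $\beta$ are not optimized, and we do not determine $A^*$ at $\Delta=\Delta_0$. Computing $J$ is a combinatorial problem. Replacing it by any lower bound, such as a relaxation, preserves validity but may lose tightness. Finally, our coalitions may depend on the whole evaluator type, including any seed. If the adversary cannot see seeds, the certificate remains valid but may be conservative. The attacks in our lower bounds do not use seeds.

\clearpage
\appendix
\begin{center}\Large\bfseries Appendices: Proofs and Technical Results\end{center}

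\section{Notation and Standard Inequalities}\label{app:notation}

\begin{center}\small
\begin{tabular}{@{}ll@{}}
\toprule
Symbol & Meaning\\
\midrule
$M,A$ & Numbers of sampled evaluators and tasks\\
$\pi_A$ & Empirical law of the sampled tasks\\
$p(u),f_w(u)$ & Support for the population decision before and after corruption\\
$\alpha,\theta$ & Coalition budget and required support\\
$\Delta,\varepsilon,\eta$ & Margin slack, coverage error, and failure probability\\
$\Delta_0,d$ & $\alpha(1-\theta-\alpha)$ and $\alpha^2\log(1/\alpha)/\Delta^2$\\
$b,Q,J$ & Deletion budget, quota, and least number of surviving columns\\
$\sigma_1,\sigma_2,\dots$ & Independent uniform signs\\
\bottomrule
\end{tabular}
\end{center}

Besides Hoeffding's inequality and lemma, we use the following standard facts~\cite{book,lt}.

\begin{enumerate}
\item[(F1)] \emph{Symmetrization and bounded differences.} Let $V_1,\dots,V_m$ be i.i.d., and let $\mathcal G$ be a class of $[0,1]$-valued functions that is separable in the uniform norm. For $t>0$, with probability at least $1-e^{-2mt^2}$,
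\[
\sup_{g\in\mathcal G}\Bigl(\frac1m\sum_ig(V_i)-\E g(V_1)\Bigr)
\le2\,\E\sup_{g\in\mathcal G}\frac1m\sum_i\sigma_ig(V_i)+t.
\]
The same bound holds with the difference reversed.
\item[(F2)] \emph{Contraction.} If $\mathcal Y\subset\mathbb R^m$ is bounded and each $\psi_i$ is $C$-Lipschitz, then
$\E\sup_{y\in\mathcal Y}\sum_i\sigma_i\psi_i(y_i)\le C\,\E\sup_{y\in\mathcal Y}\sum_i\sigma_iy_i$.
\item[(F3)] \emph{Khintchine's inequality.} For $q\ge2$, $(\E|\sum_i\sigma_iy_i|^q)^{1/q}\le(q\sum_iy_i^2)^{1/2}$.
\item[(F4)] If $\rho$ is the mean of $m$ independent uniform signs, then $\E e^{s\rho}\le e^{s^2/(2m)}$. Averaging over a Gaussian $s$ gives $\E e^{am\rho^2/2}\le(1-a)^{-1/2}$ for $0\le a<1$.
\end{enumerate}
The classes indexed by coalitions below are separable, because $L^1(\nu)$ is separable and $|f_w-f_{w'}|\le\int|w-w'|\,d\nu$.

\section{Analysis of the Row-Deletion Certificate}\label{app:upper}

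\subsection{Validity}

\begin{proof}[Proof of Theorem~\ref{thm:upper}, validity]
Fix a coalition $w$ and write $S_w=\pi\{f_w\ge\theta\}$. Using auxiliary randomness, mark row $i$ with probability $w(Z_i)$, independently across rows. The marked set $B_w$ has binomial size with success probability at most $\alpha$, so $\Prob(|B_w|>b)\le\eta/3$.

Survival of $B_w$ is defined for every task, sampled or not. Fix $u$ with $f_w(u)<\theta$. The number of unmarked rows voting $D(u)$ is $\Bin(M,f_w(u))$. The number voting $1-D(u)$ is binomial with success probability at most $1-p(u)\le1/2<\theta$. Hence $u$ survives $B_w$ with probability at most $\eta\xi/3$. Let $F$ be the $\pi$-mass of tasks that survive $B_w$ and have $f_w<\theta$. By Tonelli's theorem and Markov's inequality, $\Prob(F>\xi)\le\eta/3$.

Given the rows and marks, the number $J_w$ of sampled tasks surviving $B_w$ is binomial with success probability at most $S_w+F$. Therefore $\ell_A(J_w;\eta/3)\le S_w+F$ except with probability $\eta/3$. If $|B_w|\le b$, then $J\le J_w$. Since $\ell_A$ is non-decreasing, these three bounds give $\Prob(\underline S>S_w)\le\eta$.

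Choose coalitions with $S_{w_j}\downarrow S(\theta)$. The events $\{\underline S>S_{w_j}\}$ increase to $\{\underline S>S(\theta)\}$, which proves validity.
\end{proof}

\subsection{Sampling Evaluators}

Every way of retaining sampled rows can be imitated by a weighting of the population. For $y\in\mathbb R^A$, write $\|y\|_q=(A^{-1}\sum_a|y_a|^q)^{1/q}$.

\begin{lemma}[From row sets to population weights]\label{lem:rows}
Fix $u_1,\dots,u_A$ and $q\ge2$. Put $t=\sqrt{q/M}$ and $\mathbf X(z)=(X(z,u_a))_{a\le A}$. With probability at least $1-e^{-2q}$, for every set $B$ of rows there is a measurable $g:\mathcal Z\to[0,1]$ with
\[
\Bigl|\int g\,d\nu-\frac{M-|B|}M\Bigr|\le5t,
\qquad
\Bigl\|\int g\mathbf X\,d\nu-\frac1M\sum_{i\notin B}\mathbf X(Z_i)\Bigr\|_q\le5t.
\]
\end{lemma}

\begin{proof}
Give $\mathbb R\times\mathbb R^A$ the norm $\|(s,y)\|=\max\{|s|,\|y\|_q\}$, with dual norm $\|\cdot\|_*$. Let $V(z)=(1,\mathbf X(z))$, so that $\|V\|=1$. The set $\mathcal C=\{\int gV\,d\nu:0\le g\le1\}$ is a convex polytope, because $V$ takes finitely many values. Its support function at $\phi$ is $\int\langle\phi,V\rangle_+\,d\nu$. By convex duality, for every $B$ the distance from $M^{-1}\sum_{i\notin B}V(Z_i)$ to $\mathcal C$ is at most
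\[
\sup_{\|\phi\|_*\le1}\Bigl(\frac1M\sum_{i=1}^M\langle\phi,V(Z_i)\rangle_+-\int\langle\phi,V\rangle_+\,d\nu\Bigr).
\]
This expression does not depend on $B$, and its functions take values in $[0,1]$. By (F1) and (F2), with the stated probability it is at most
\[
2\,\E\Bigl\|\frac1M\sum_i\sigma_iV(Z_i)\Bigr\|+t.
\]
Applying (F3) to each coordinate bounds the expectation by $M^{-1/2}+\sqrt{q/M}\le2t$.
\end{proof}

\subsection{Sampling Tasks}

\begin{lemma}[Uniform margin bound]\label{lem:tasks}
With probability at least $1-\eta/3$,
\[
\inf_w\pi_A\{f_w\ge\theta+\Delta/2\}
\ge S(\theta+\Delta)-\sqrt{\frac{8d}A}-\sqrt{\frac{\log(3/\eta)}{2A}}.
\]
\end{lemma}

\begin{proof}
It suffices to consider coalitions of mass $\alpha$. For these,
\[
f_w(u)=p(u)-\frac\alpha2-\int w(z)\bigl(X(z,u)-\tfrac12\bigr)\,d\nu(z).
\]
Let $\psi$ be zero up to $\theta+\Delta/2$, one from $\theta+\Delta$ onward, and linear in between. Put $H(z)=A^{-1}\sum_a\sigma_a(X(z,u_a)-1/2)$. Conditionally on the tasks, (F2) gives
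\[
\E\sup_w\frac1A\sum_a\sigma_a\psi(f_w(u_a))\le\frac2\Delta\,\E\sup_w\int wH\,d\nu.
\]
The measure $w\nu/\alpha$ is a probability measure with density at most $1/\alpha$. For $\lambda>0$, Jensen's inequality therefore gives
\[
\int wH\,d\nu\le\frac\alpha\lambda\log\Bigl(\frac1\alpha\int e^{\lambda H}\,d\nu\Bigr).
\]
For each $z$ we have $\E e^{\lambda H(z)}\le e^{\lambda^2/(8A)}$. A second use of Jensen's inequality yields
\[
\E\sup_w\int wH\,d\nu
\le\alpha\inf_{\lambda>0}\Bigl(\frac{\log(1/\alpha)}\lambda+\frac\lambda{8A}\Bigr)
=\alpha\sqrt{\frac{\log(1/\alpha)}{2A}}.
\]
Now apply (F1) to the functions $\psi\circ f_w$, and use $\ind[x\ge\theta+\Delta]\le\psi(x)\le\ind[x\ge\theta+\Delta/2]$.
\end{proof}

\subsection{Tightness}

\begin{proof}[Proof of Theorem~\ref{thm:upper}, tightness]
Put $t=\sqrt{q/M}$. Since $e^{-2q}\le\varepsilon\eta/24=\eta\xi/6$, Hoeffding's inequality gives
\[
b\le M(\alpha+t),\qquad Q\le\lceil M(\theta+t)\rceil.
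\]
Condition on the tasks and suppose that the event of Lemma~\ref{lem:rows} holds. It fails with probability at most $\eta/3$.

Fix $B$ with $|B|\le b$ and take the corresponding $g$. The function $1-g$ has mass at most $\alpha+6t$. Scaling it down if necessary gives a coalition $w$ with
\[
f_w(u)\le\int g(z)X(z,u)\,d\nu(z)+6t\qquad\text{for all }u.
\]
By Markov's inequality, the vector difference in Lemma~\ref{lem:rows} exceeds $14t$ in at most a fraction $(5/14)^q\le e^{-q}\le\varepsilon/24$ of its coordinates. In every other column,
\[
\frac1M\sum_{i\notin B}X(Z_i,u_a)\ge f_w(u_a)-20t.
\]
Such a column survives $B$ if $f_w(u_a)\ge\theta+21t$. Minimizing over $B$ gives
\begin{equation}\label{eq:J}
\frac JA\ge\inf_w\pi_A\{f_w\ge\theta+21t\}-\frac\varepsilon{24}.
\end{equation}

Let $s=\sqrt{\log(3/\eta)/(2A)}$, so that $s\le\varepsilon/6$ in both cases. In case (a), $21t\le\Delta/2$ and $\sqrt{8d/A}\le\varepsilon/3$. By Lemma~\ref{lem:tasks}, the infimum in~\eqref{eq:J} is at least $S(\theta+\Delta)-\varepsilon/3-s$, except with probability $\eta/3$.

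In case (b), $21t\le\Delta-\Delta_0$. Since $f_w\ge p-\alpha$, the infimum is at least $\pi_A\{p-\alpha\ge\theta+\Delta-\Delta_0\}$. By Hoeffding's inequality and~\eqref{eq:shift}, this is at least $S(\theta+\Delta)-s$, except with probability $\eta/3$.

Hoeffding's inequality also implies $\ell_A(J;\eta/3)\ge J/A-s$. In either case, with probability at least $1-\eta$,
\[
\underline S\ge S(\theta+\Delta)-\frac\varepsilon3-2s-\frac\varepsilon{24}-\frac\varepsilon4\ge S(\theta+\Delta)-\varepsilon.
\qedhere
\]
\end{proof}

\section{Hidden Coalitions and Lower Bounds}\label{app:lower}

\subsection{Reduction to Testing}

\begin{lemma}[Second-moment criterion]\label{lem:testing}
Let $\eta\le1/4$. Consider a system with coverage $S_0$ and finitely many systems with coverages $S_v$, where
\[
\max_vS_v(\theta)<S_0(\theta+\Delta)-\varepsilon.
\]
Let $P_0$ and $P_v\ll P_0$ be the laws of an observation from which the certificate's input can be generated by a rule common to all these systems. Let $\Lambda$ be the average of $dP_v/dP_0$ over $v$. If a valid and $(\Delta,\varepsilon)$-tight certificate exists, then
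\[
\E_0\Lambda^2\ge1+\frac1{4\eta}\ge2.
\]
\end{lemma}

\begin{proof}
Include any auxiliary randomness in the observation. The event $E=\{\widehat S\le\max_vS_v(\theta)\}$ has probability at most $\eta$ under $P_0$ and at least $1-\eta$ under each $P_v$. By Cauchy--Schwarz,
\[
\tfrac12\le1-2\eta\le\E_0[(\Lambda-1)\ind_E]\le\sqrt{\eta\,(\E_0\Lambda^2-1)}.\qedhere
\]
\end{proof}

\subsection{The Evaluator Population}

Let $x$ be uniform on a finite cube of signs. Fix $p\in(1/2,1)$ and a finite list of \emph{templates}, each a mean-zero function of $x$ with values in $[-1,1]$. The task set $\mathcal U$ contains $N$ copies of each entry of the list. Write $\chi_u$ for the template of task $u$, and $\pi_0$ for the uniform law on $\mathcal U$. An evaluator is $z=(x,(\zeta_u)_{u\in\mathcal U})$, where the seeds $\zeta_u$ are independent and uniform on $[0,1]$. Its vote is
\[
Y(z,u)=\ind[\zeta_u\le p+(1-p)\chi_u(x)].
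\]
Every task then has $D(u)=1$ and support $p$.

\begin{lemma}[Effect of a coalition]\label{lem:effect}
For $w$ of mass $\alpha$, put $m_w(u)=\alpha^{-1}\int w\chi_u\,d\nu$. Then
\begin{equation}\label{eq:effect}
f_w(u)=(1-\alpha)p-\alpha(1-p)m_w(u)-e_w(u),
\end{equation}
where $\pi_0\{|e_w|>\tau\}\le1/(N\tau^2)$ for every $\tau>0$. If $w$ depends only on $x$, then $e_w=0$.
\end{lemma}

\begin{proof}
Identity~\eqref{eq:effect} holds with $e_w(u)=\int w\,(Y(\cdot,u)-p-(1-p)\chi_u)\,d\nu$. Given $x$, the residuals in parentheses are centered and independent across $u$. They are therefore orthogonal in $L^2(\nu)$, and their norms are at most one. Bessel's inequality gives $\sum_ue_w(u)^2\le\int w^2\,d\nu\le1$. Both claims follow.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:room}]
The bound $f_w\ge p-\alpha$ and the choice $w\equiv\alpha$ give the first two inequalities, at every threshold. If $\Delta\ge\Delta_0$ and
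\[
(1-\alpha)p(u)\ge\theta+\Delta=(1-\alpha)(\theta+\alpha)+\Delta-\Delta_0,
\]
then $p(u)-\alpha\ge\theta+\Delta-\Delta_0$. This proves~\eqref{eq:shift}.

For the first example, take a single task and a coalition among its supporters. The remaining support is $p-\alpha<\theta$. For the second, use the single template $\chi=0$ in Lemma~\ref{lem:effect}, with $\tau=(1-\alpha)p-\theta>0$ and $N\ge1/(\beta\tau^2)$.
\end{proof}

From now on assume~\eqref{eq:range}. Let $h$ be an odd positive integer, to be chosen, and set
\[
L=\Bigl\lfloor\tfrac13\log_2(1/\alpha)\Bigr\rfloor\ge1,\qquad n=Lh.
\]
Note that $3L\le\log_2(1/\alpha)\le6L$. Let $x\in\{\pm1\}^{3n}$. Divide its coordinates into three groups of size $n$, and each group into $L$ blocks of size $h$. For $v\in\{\pm1\}^{3n}$, define
\[
w_v(x)=\alpha8^L\,\ind\Bigl[\sum_{i\in I}v_ix_i>0\text{ for each of the }3L\text{ blocks }I\Bigr].
\]

\begin{lemma}[A coalition for every sign pattern]\label{lem:coalitions}
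The function $w_v$ is a coalition of mass $\alpha$. Under $w_v\nu/\alpha$, the blocks are independent and $\E x_i=\kappa v_i$. Here $\kappa\in[(3h)^{-1/2},1]$ depends only on $h$, and $\kappa=1$ if $h=1$.
\end{lemma}

\begin{proof}
The $3L$ block events are independent and have probability $1/2$ each, and $\alpha8^L\le1$. This gives the mass and the independence. Let $G$ be a sum of $h$ independent uniform signs. Symmetry within a block gives $\kappa=\E|G|/h$. By H\"older's inequality, $\E|G|\ge(\E G^2)^{3/2}/(\E G^4)^{1/2}\ge\sqrt{h/3}$.
\end{proof}

\subsection{Majority Tasks with a Hidden Parity Bias}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Parameters.} Let $h$ be the largest odd integer not exceeding $\max\{1,\Delta_0^2/(13\Delta^2)\}$. Then $h\ge\Delta_0^2/(39\Delta^2)$. Since $\Delta_0\ge\alpha/8$, we have $n\ge cd$. Put $\mu=(\kappa+\kappa^3)/2$. We claim that
\[
\mu\Delta_0>\Delta.
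\]
If $h=1$, then $\mu=1$ and this is the hypothesis. Otherwise $\mu\ge(12h)^{-1/2}>\Delta/\Delta_0$.

The number $p_0=(\theta+\Delta)/(1-\alpha)$ is less than $\theta+\alpha$, because $\Delta<\Delta_0$. Thus $\alpha(1-p_0)\mu>\Delta_0\mu>\Delta$. By continuity we may take $p<1$ slightly greater than $p_0$ so that
\begin{equation}\label{eq:p}
\tau:=(1-\alpha)p-\theta-\Delta>0,
\qquad
(1-\alpha)p-\alpha(1-p)\mu<\theta.
\end{equation}

\emph{Tasks.} A template is indexed by one coordinate $i_j$ from each group and signs $s_1,s_2,s_3$. It is
\[
\chi_u(x)=\operatorname{Maj}(s_1x_{i_1},s_2x_{i_2},s_3x_{i_3}),
\qquad
\operatorname{Maj}(y_1,y_2,y_3)=\tfrac12(y_1+y_2+y_3-y_1y_2y_3).
\]
Take $N\ge2/(\varepsilon\tau^2)$ copies. All systems in this proof share these $\nu$ and $Y$.

\emph{The uniform workload.} Negating the three signs preserves $\pi_0$ and negates $m_w(u)$. Every coalition of mass $\alpha$ therefore has $\pi_0\{m_w\le0\}\ge1/2$. By Lemma~\ref{lem:effect} and~\eqref{eq:p},
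\[
S_0(\theta+\Delta)\ge\tfrac12-\tfrac\varepsilon2.
\]

\emph{The tilted workloads.} For $v\in\{\pm1\}^{3n}$, write $y_j=s_jv_{i_j}$. With $\lambda=8\varepsilon\le1$, define
\[
\frac{d\pi_v}{d\pi_0}(u)=1-\lambda y_1y_2y_3.
\]
The three coordinates lie in different blocks, so Lemma~\ref{lem:coalitions} gives
\[
m_{w_v}(u)=\tfrac12\bigl(\kappa(y_1+y_2+y_3)-\kappa^3y_1y_2y_3\bigr).
\]
This equals $\mu$ when exactly two $y_j$ are positive, and is at least $\mu$ when all three are. On those tasks $f_{w_v}<\theta$, by~\eqref{eq:effect} and~\eqref{eq:p}. Their $\pi_v$-mass is
\[
\tfrac38(1+\lambda)+\tfrac18(1-\lambda)=\tfrac12+2\varepsilon.
\]
Hence $S_v(\theta)\le1/2-2\varepsilon<S_0(\theta+\Delta)-\varepsilon$.

\emph{The second moment.} Apply Lemma~\ref{lem:testing} with $(u_1,\dots,u_A)$ as the observation. Since $\nu$ and $Y$ are common, any number of rows can be generated from it. Take independent uniform $v,v'$, and let $\rho_j$ be the mean of $v_iv_i'$ over group $j$. The three $\rho_j$ are independent means of $n$ uniform signs, and
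\[
\int\frac{d\pi_v}{d\pi_0}\frac{d\pi_{v'}}{d\pi_0}\,d\pi_0=1+\lambda^2\rho_1\rho_2\rho_3\ge0.
\]
Put $a=(A\lambda^2/n)^2$ and suppose that $a<3/4$. Use (F4) for $\rho_3$, then $\rho_2^2\le1$, and then (F4) for $\rho_1$:
\[
\E_0\Lambda^2
=\E(1+\lambda^2\rho_1\rho_2\rho_3)^A
\le\E e^{A\lambda^2\rho_1\rho_2\rho_3}
\le\E e^{an\rho_1^2/2}
\le(1-a)^{-1/2}<2.
\]
This contradicts Lemma~\ref{lem:testing}. Therefore $a\ge3/4$, and $A\ge n/(74\varepsilon^2)\ge cd/\varepsilon^2$.
\end{proof}

\subsection{Averaging Tasks with a Skewed Bias}

\begin{proof}[Proof of Theorem~\ref{thm:nothing}]
\emph{Parameters.} Let $h$ be the largest odd integer not exceeding $(\beta\Delta_0/(28\Delta))^2$, a quantity that is at least one. Then $n\ge c\beta^2d$. Since $28>16\sqrt3$, Lemma~\ref{lem:coalitions} gives
\[
\tau:=\Delta_0\kappa\beta/16-\Delta>0.
\]
Choose $p$ to solve $(1-\alpha)p-\alpha(1-p)\cdot3\kappa\beta/16=\theta$. The left side is increasing in $p$. It is below $\theta$ at $p=\theta$ and above $\theta$ at $p=\theta+\alpha$. Thus $p\in(\theta,\theta+\alpha)$, so $\Star(\theta)=0$ and $\alpha(1-p)>\Delta_0$. Equation~\eqref{eq:effect} becomes
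\begin{equation}\label{eq:effect2}
f_w(u)=\theta+\alpha(1-p)\bigl(3\kappa\beta/16-m_w(u)\bigr)-e_w(u).
\end{equation}

\emph{Tasks.} Let $k=\lceil1152/\beta^3\rceil$. A template is indexed by coordinates $i_1,\dots,i_k\in\{1,\dots,3n\}$, with repetition allowed, and signs $s_1,\dots,s_k$. It is $\chi_u(x)=k^{-1}\sum_js_jx_{i_j}$. Take $N\ge2/(\beta\tau^2)$ copies.

\emph{The uniform workload.} For $w$ of mass $\alpha$, let $\bar x=\alpha^{-1}\int wx\,d\nu$, with Euclidean norm $|\bar x|$. Jensen's inequality gives
\[
e^{|\bar x|^2}\le\frac1\alpha\int e^{\langle\bar x,x\rangle}\,d\nu\le\frac1\alpha e^{|\bar x|^2/2}.
\]
Hence $|\bar x|^2\le2\log(1/\alpha)\le9L$. Since $m_w(u)=k^{-1}\sum_js_j\bar x_{i_j}$,
\[
\int m_w^2\,d\pi_0=\frac{|\bar x|^2}{3nk}\le\frac3{hk}\le\frac{9\kappa^2}k.
\]
Chebyshev's inequality gives $\pi_0\{m_w>\kappa\beta/8\}\le576/(k\beta^2)\le\beta/2$. Also $\pi_0\{|e_w|>\tau\}\le\beta/2$. Outside these two sets, \eqref{eq:effect2} gives $f_w\ge\theta+\Delta$. Thus $S_0(\theta+\Delta)\ge1-\beta$. This is the system in the statement.

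\emph{The tilted workloads.} Let $R$ equal $\beta/2$ with probability $2/(2+\beta)$ and $-1$ otherwise, so that $\E R=0$. To draw a task from $\pi_v$, draw a fresh $R$, a uniform copy number, and independent uniform coordinates. Then choose the signs so that the products $s_jv_{i_j}$ are conditionally independent with mean $R$. The average of these products is at least $\beta/4$, except with probability at most
\[
\frac\beta{2+\beta}+\frac{16}{k\beta^2}\le\beta.
\]
When it is, $m_{w_v}(u)\ge\kappa\beta/4$, and~\eqref{eq:effect2} gives $f_{w_v}(u)<\theta$. Hence $S_v(\theta)\le\beta$.

\emph{The second moment.} The density of $\pi_v$ with respect to $\pi_0$ is $\E_R\prod_j(1+Rs_jv_{i_j})$. Let $\rho$ be the mean of $v_iv_i'$ over all $3n$ coordinates, and let $R'$ be an independent copy of $R$. The product $RR'$ is centered and lies in $[-1,1]$, so Hoeffding's lemma gives
\[
\int\frac{d\pi_v}{d\pi_0}\frac{d\pi_{v'}}{d\pi_0}\,d\pi_0
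=\E_{R,R'}(1+RR'\rho)^k\le\E_{R,R'}e^{kRR'\rho}\le e^{k^2\rho^2/2}.
\]
Let $\Lambda$ be the likelihood ratio of the task sample, averaged over uniform $v$. Suppose that $a=Ak^2/(3n)\le1/25$, which holds when $A\le c\beta^8d$. By (F4),
\[
\E_0\Lambda^2-1\le(1-a)^{-1/2}-1\le1/25.
\]
The total variation distance between the mixture and $\pi_0^{\otimes A}$ is then at most $1/10$. Validity gives $\Prob(\widehat S>\beta)\le\eta$ under every $\pi_v$, and the theorem follows.
\end{proof}

\subsection{The Remaining Terms}

\begin{proof}[Proof of Corollary~\ref{cor:complexity}]
Theorem~\ref{thm:upper} gives the upper bounds, and Theorem~\ref{thm:lower} gives the term $d/\varepsilon^2$. Two standard testing arguments supply the other lower bounds.

\emph{Tasks.} Take two tasks, one accepted unanimously and one with acceptance rate $1/2$. Under every coalition, the first has $f_w\ge1-\alpha\ge\theta+\Delta$ and the second has $f_w<\theta$. Compare the workloads that give the first task mass $1/2$ and mass $1/2-2\varepsilon$. Lemma~\ref{lem:testing} yields
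\[
(1+16\varepsilon^2)^A\ge1+\frac1{4\eta}\ge\eta^{-1/2}.
\]
Thus $A\ge\log(1/\eta)/(32\varepsilon^2)$.

\emph{Rows.} Take $m=\lceil1/\varepsilon\rceil-1$ equally likely tasks, so that $1/m>\varepsilon$ and $m\ge7/(8\varepsilon)$. With probability $\alpha$, an evaluator is of a type that accepts every task. Otherwise it votes independently across tasks, with acceptance probability $p_1=(\theta+\Delta)/(1-\alpha)$. Every task has support $\theta+\alpha+\Delta$, so $S_0(\theta+\Delta)=1$.

In system $v\in\{1,\dots,m\}$, replace $p_1$ on task $v$ by $p_2=(\theta-\min\{\alpha,\Delta\})/(1-\alpha)$. The population decision on that task is still one. Corrupting the type that accepts everything leaves its support below $\theta$. Hence $S_v(\theta)\le1-1/m<1-\varepsilon$.

Let the observation be the types and all $m$ votes of the $M$ evaluators. Given the types, the likelihood ratios for distinct $v$ are independent under $P_0$ and have mean one. We have $p_1\in[1/2,13/14]$ and $p_1-p_2\le16\Delta/7$, so $(p_1-p_2)^2/(p_1(1-p_1))\le84\Delta^2$. Therefore
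\[
\E_0\Lambda^2-1\le e^{84M\Delta^2}/m.
\]
By Lemma~\ref{lem:testing} and $\varepsilon\eta\le1/32$,
\[
e^{84M\Delta^2}\ge\frac7{32\varepsilon\eta}\ge(\varepsilon\eta)^{-1/2}.
\]
Thus $M\ge\log(1/(\varepsilon\eta))/(168\Delta^2)$, for every $A$.
\end{proof}

\end{document}
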